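\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}

\title{Separable Contraction Metrics for Linearly Coupled Monotone Networks:
An Exact Condition on Vector Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Manchester and Slotine proved that if a network of scalar nonlinear nodes with
cooperative linear coupling contracts in a state-independent metric, then it
contracts in a separable one. We ask which vector-valued nodes can take the place
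of the scalar ones. For monotone nodes with bounded Jacobians, the deciding
condition is that the node's worst-case production of differential energy be a
concave function of the energies of its coordinates. If every node satisfies this
condition, then a state-independent metric can be replaced by a diagonal one with
arbitrarily small loss of rate, also for time-varying networks. If an autonomous
node violates it, then that node can be coupled to linear scalar nodes so that the
network has a constant contraction metric but no uniformly bounded sum-separable
one, even with full blocks depending on node state and time. This failure already
occurs with three states, and at arbitrarily small loop gain. For autonomous
networks we also determine which polytopes of Jacobians satisfy the condition, and
give the corresponding exact condition for weighted $\ell^r$ norms,
$1\le r\le\infty$.
\end{abstract}

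\section{Introduction}

The components of a large network seldom have just one state. A gene is modelled
by its transcript and its protein, a road by several cells, an organ by several
compartments. A stability certificate that is a sum of one term per component has
a size that grows only linearly with the network. Before restricting a search to
certificates of this \emph{separable} kind, one would like to know from the
components alone that nothing will be lost.

For positive linear systems nothing is lost, since a stable one always has a
diagonal quadratic Lyapunov function \citep{BP}. This fact has been extended to
input-output gains \citep{TL,Ra}, to structured norm-bounded uncertainty \citep{CS},
and to time-varying systems \citep{KR}. Families of positive systems are harder.
\citet{MSh} characterize the pairs that share a diagonal Lyapunov function, and
\citet{GSM} show that stability of all convex combinations need not even give
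stability under switching. Constructions and counterexamples for separable
Lyapunov functions of monotone nonlinear systems are given by \citet{DIRR}.

In contraction analysis \citep{LS} the certificate is a metric, and separable
metrics make distributed control design convex \citep{SRM}. The question of their
existence was raised by \citet{MS}. Their main theorem concerns \emph{scalar}
nonlinear nodes with cooperative linear coupling, and states that a
state-independent contraction metric can then be replaced by a diagonal one. The
proof replaces each node by its largest slope. They also treat norm-bounded
nonlinear perturbations, by a different argument based on the S-procedure. Later
work gives tests in weighted $\ell^1$, $\ell^\infty$ and other monotonic norms
\citep{Co,JDB}, converse theorems in which the weights may depend on the whole
state \citep{KBC}, and sufficient conditions for block-diagonal Lyapunov functions
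of linear systems \citep{SZP}.

A vector node usually has no largest Jacobian. We therefore ask for which vector
nodes the theorem of Manchester and Slotine remains true, a question that does not
seem to have been considered. For autonomous monotone nodes with bounded
Jacobians, Theorem~\ref{thm:main} shows that they are exactly the nodes with a
property that we call \emph{energy-concavity}. The sufficiency half also holds for
time-varying networks. It gives a single proof of the two existence results just
described, and it applies to nodes covered by neither. The necessity half shows
that no weaker condition on the nodes can work for all couplings.

Two ideas in the sufficiency proof are borrowed. One is the saddle-point
description of a Perron eigenvalue, due to \citet{DV}. The other is that a
quadratic form with non-negative cross terms is concave in the squared variables,
which underlies the exact relaxations of \citet{KK} and \citet{Ra}.

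\section{Notation and Preliminaries}\label{sec:prelim}

We write $\le$ for entrywise order, $\preceq$ for semidefinite order, and $A'$ for
the transpose. Products, quotients, powers, exponentials and logarithms of vectors
are entrywise. The vector of ones is $\one$, and
$\Sigma=\{\mu\ge0:\one'\mu=1\}$. Norms are Euclidean unless marked otherwise. A
matrix is \emph{Metzler} if its off-diagonal entries are non-negative, and
$\alpha(G)$ is the largest real part of an eigenvalue of $G$.

Consider $\dot x=f(x,t)$ with $x\in\R^n$ and $t\ge0$, where $f$ is $C^1$ in $x$ and
piecewise continuous in $t$. A \emph{metric} is a continuous symmetric matrix
function $M(x,t)$ that is $C^1$ outside a discrete set of times and satisfies
$c_1I\preceq M\preceq c_2I$ for constants $c_1,c_2>0$. The system is
\emph{contracting} in $M$ at rate $\lambda>0$ if
\begin{equation}\label{eq:contr}
\dot M+G'M+MG\preceq-2\lambda M,\qquad G=\frac{\partial f}{\partial x}(x,t),
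\end{equation}
for all $x,t$, where $\dot M$ is the derivative along solutions. The system is
\emph{monotone} if its Jacobian is always Metzler.

The \emph{Jacobian set} $\G(t)$ is the closed convex hull of the Jacobians at time
$t$. If $M$ does not depend on $x$, then \eqref{eq:contr} extends to all
$G\in\G(t)$. A \emph{Metzler family} is a family $\G(t)$ of non-empty compact
convex sets of Metzler matrices, all of norm at most some constant $L$, which is
piecewise continuous in $t$ for the Hausdorff distance. \emph{We assume throughout
that the Jacobian sets of our systems and nodes are Metzler families.} For an
autonomous system this just means that it is monotone with bounded Jacobian.

For a Metzler matrix $G$, a vector $\mu\ge0$ and $s\in\R^n$, put
\[
H_G(\mu,s)=\sum_{i,j}G_{ij}\sqrt{\mu_i\mu_j}\,e^{s_i-s_j}.
\]
This is linear in $G$, concave in $\mu$ and convex in $s$. It is unchanged when a
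multiple of $\one$ is added to $s$. For a Metzler family define
\[
h(p,q)=\max_{G\in\G}p'Gq,\qquad
H(\mu,s)=\max_{G\in\G}H_G(\mu,s)=h\big(e^s\sqrt\mu,\,e^{-s}\sqrt\mu\big),
\]
with the argument $t$ suppressed.

These functions describe diagonal metrics. Let $M=\diag(e^{2s(t)})$, and let
$\mu_i=e^{2s_i}\delta_i^2$ be the energy of the $i$th coordinate of a displacement
$\delta$. Then $\delta'MG\delta\le H_G(\mu,s)$, with equality if $\delta\ge0$.
Hence \eqref{eq:contr} holds for all $G\in\G(t)$ if and only if
\begin{equation}\label{eq:Lambda}
\Lambda_s(t):=\max_{\mu\in\Sigma}\big[\mu'\dot s(t)+H(\mu,s(t))\big]\le-\lambda.
\end{equation}
If $p,q>0$, $s=\frac12\log(p/q)$ and $\mu=pqy$, then the inequality of arithmetic
and geometric means gives
\begin{equation}\label{eq:amgm}
H_G(\mu,s)=\sum_{i,j}p_iG_{ij}q_j\sqrt{y_iy_j}
\le\sum_{i,j}p_iG_{ij}q_j\frac{y_i+y_j}2
=\frac12\,\mu'\Big(\frac{Gq}{q}+\frac{G'p}{p}\Big).
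\end{equation}

We use the Perron--Frobenius theorem, and Alexandrov's theorem that a convex
function on $\R^d$ has a second-order Taylor expansion at almost every point
\citep[Section 6.4]{EG}. We also use the following minimax theorem.

\begin{thm}[\citealp{Fan}]\label{thm:fan}
Let $X$ be a non-empty compact convex subset of a Hausdorff topological vector
space and $Y$ a non-empty convex set. If $F:X\times Y\to\R$ is concave and upper
semicontinuous in its first argument and convex in its second, then
$\inf_Y\max_XF=\max_X\inf_YF$.
\end{thm}

\section{Problem Statement}

By a \emph{network} we mean a system
\begin{equation}\label{eq:net}
\dot x_i=g_i(x_i,t)+\sum_{j=1}^NK_{ij}(t)x_j,\qquad x_i\in\R^{n_i},\quad i=1,\dots,N,
\end{equation}
whose nodes $g_i$ satisfy the standing assumption, and whose coupling matrix $K(t)$
is Metzler, bounded and piecewise continuous. As in \citet{MS}, self-coupling terms
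$K_{ii}$ are allowed. A metric is \emph{sum-separable} if it has the form
$\sum_i\delta_i'M_i(x_i,t)\delta_i$. The blocks $M_i$ need not be diagonal.

\begin{prob}\label{prob}
Find the largest class of nodes, containing the scalar ones, such that every network
of these nodes that is contracting in a state-independent metric is also
contracting in a sum-separable metric.
\end{prob}

It is not clear in advance that a largest class exists, since two nodes might be
harmless separately but not together. For autonomous nodes it does exist, and it is
described by the next definition.

\begin{defn}
A Metzler family is \emph{energy-concave} if $\mu\mapsto H(\mu,s)$ is concave on the
non-negative orthant for every $s$ and $t$. A node is energy-concave if its Jacobian
set is.
\end{defn}

For a scalar node $H$ is linear in $\mu$, so the condition holds. In general $H$ is
a maximum of concave functions, and it may fail. To rule out state-dependent metrics
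in that case we use the following observation.

\begin{lem}\label{lem:rigid}
Suppose that in an autonomous network, for every $i$ and every fixed $x_i$, the
velocity $\dot x_i$ takes all values in $\R^{n_i}$ as the other states vary. If
there is a sum-separable contraction metric, then there is a constant block-diagonal
$M\succ0$ with $A'M+MA\preceq0$ for all $A$ in the Jacobian set.
\end{lem}

\begin{proof}
The metric and the Jacobian are bounded, so the $i$th diagonal block of
\eqref{eq:contr} gives
\begin{equation}\label{eq:Mdot}
\dot M_i\preceq cI
\end{equation}
for a constant $c$. For fixed $x_i$ and $t$ the left side is affine in $\dot x_i$,
which is arbitrary. So its linear part vanishes, and $M_i$ depends only on $t$. Now
average \eqref{eq:contr} over $t\in[0,T]$ with the Jacobian held fixed. The average
of $\dot M$ tends to zero as $T\to\infty$, and any limit point of the averages of
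$M(t)$ has the required property.
\end{proof}

\section{Motivation: a three-state counterexample}

Some condition on the nodes is needed. With two states in total, either there is one
node or all nodes are scalar, so the following example is as small as possible. It is
a feedback loop around two compartments, with nonlinear transfer from the first to
the second.

\begin{prop}\label{prop:ex}
Let $0<k<1$, $\ell\ge1$ and $\sigma(x)=\frac\ell2(x+\sin x)$. The network
\[
\dot x_1=-x_1-\sigma(x_1)+x_3,\qquad
\dot x_2=\sigma(x_1)-\ell x_2,\qquad
\dot x_3=k\ell x_2-x_3,
\]
with nodes $(x_1,x_2)$ and $x_3$, is contracting in the constant metric
\[
V=(\delta_3+k\delta_1+k\delta_2)^2+k\delta_1^2+k\delta_2^2
\]
at a rate independent of $\ell$. If $k>15/\sqrt\ell$, it has no sum-separable
contraction metric.
\end{prop}

\begin{proof}
Let $a\in[0,\ell]$ be the slope of $\sigma$ at $x_1$. Direct calculation gives
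\begin{align*}
\tfrac12\dot V={}&-k\delta_1^2-k\ell\delta_2^2-(1-k)\delta_3^2\\
&+ka\delta_1(\delta_2-\delta_1)-k^2\delta_1(\delta_1+\delta_2)
-k(1-k)(\delta_1+\delta_2)\delta_3.
\end{align*}
The terms on the second line are at most $k\ell\delta_2^2/4$, $k^2\delta_2^2/4$ and
$k(1-k)(\delta_1^2/2+\delta_2^2/2+\delta_3^2)$ respectively. Therefore
$\frac12\dot V\le-\frac k2\delta_1^2-\frac k4\delta_2^2-(1-k)^2\delta_3^2$.

Now let $k>15/\sqrt\ell$, so that $\ell>4$, and suppose that there is a sum-separable
contraction metric. In \eqref{eq:Mdot}, varying $x_2$ shows that $M_2$ is independent
of $x_3$, and varying $x_3$ shows that $M_1$ is independent of $x_1$. Since $\sigma$
is onto, varying $x_1$ then shows that $M_1$ is independent of $x_2$. After averaging
as in Lemma~\ref{lem:rigid} and scaling, we may take $M_2=1$ and
$M_1=\left[\begin{smallmatrix}p_1&p_2\\p_2&p_3\end{smallmatrix}\right]\succ0$, with
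\[
(p_1\delta_1+p_2\delta_2)\big(\delta_3-(1+a)\delta_1\big)
+(p_2\delta_1+p_3\delta_2)(a\delta_1-\ell\delta_2)
+\delta_3(k\ell\delta_2-\delta_3)\le0
\]
for all $\delta$ and all $a\in[0,\ell]$. Taking $a=0$ and $\delta_2=0$ gives
$p_1\le4$, so $|p_2|\le2\sqrt{p_3}$. Taking $a=\ell$ and $\delta=(2,1,0)$ gives
$\ell p_3\le4(1+\ell)p_1+2p_2$. Hence $p_3\le20+\sqrt{p_3}$, so $p_3\le25$ and
$|p_2|\le10$. Finally, taking $\delta_1=0$ gives $(k\ell+p_2)^2\le4\ell p_3$. Thus
$k\ell\le10\sqrt\ell+10\le15\sqrt\ell$, a contradiction.
\end{proof}

The network contracts for every $k<1$, while separability is lost at a gain that
tends to zero as $\ell$ grows. So the theorem for scalar nodes cannot be extended to
all vector nodes by asking for a fixed gain margin.

\section{Main Result}

\begin{thm}\label{thm:main}
Consider monotone nodes with bounded Jacobians, as in Section~\ref{sec:prelim}.
\begin{enumerate}
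\item[(i)] Suppose that every node of \eqref{eq:net} is energy-concave, and that the
network is contracting at rate $\lambda$ in a state-independent metric $M(t)$. Then for
each $\lambda_0\in(0,\lambda)$ it is contracting at rate $\lambda_0$ in a diagonal
state-independent metric. If the network is autonomous, this metric can be taken
constant.
\item[(ii)] Suppose that an autonomous node $g$ is not energy-concave. Then some
autonomous network \eqref{eq:net}, consisting of $g$ and finitely many linear scalar
nodes, is contracting in a constant metric but has no sum-separable contraction
metric.
\end{enumerate}
\end{thm}

\subsection{Sufficiency}

We prove the stronger statement that, for an energy-concave family, diagonal metrics
measure the worst-case transient exactly. For a measurable selection $G(t)\in\G(t)$,
let $\Phi_G$ be the transition matrix of $\dot\delta=G(t)\delta$.

\begin{prop}\label{prop:exact}
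If $\G$ is an energy-concave Metzler family and $T>0$, then
\begin{equation}\label{eq:exact}
\inf_s\int_0^T\Lambda_s(t)\,dt=\sup_{G(\cdot)}\ \log\|\Phi_G(T,0)\|,
\end{equation}
where $s$ ranges over $C^1$ paths with $s(0)=s(T)=0$ and $G(\cdot)$ over measurable
selections. If in addition $\G$ is constant, then
\begin{equation}\label{eq:static}
\inf_{s\in\R^n}\max_{\mu\in\Sigma}H(\mu,s)=\max_{G\in\G}\alpha(G).
\end{equation}
\end{prop}

\begin{proof}
Along $\dot\delta=G(t)\delta$ we have $\frac d{dt}\log|e^s\delta|\le\Lambda_s$. This
gives ``$\ge$'' in both formulas.

Let $v$ be the left side of \eqref{eq:exact}. The measurable paths
$\mu:[0,T]\to\Sigma$ form a bounded closed convex subset of $L^2$, which is therefore
weakly compact. The same is true of the selections $G(\cdot)$. Put
\[
F(\mu,G,s)=\int_0^T\big[\mu'\dot s+H_{G(t)}(\mu,s)\big]dt.
\]
Pointwise maximizers can be chosen measurably. Hence
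$\max_GF=\int_0^T[\mu'\dot s+H(\mu,s)]dt$ and $v=\inf_s\max_\mu\max_GF$.

The functional $\max_GF$ is convex in $s$. It is concave in $\mu$ by hypothesis. It
is also norm-continuous in $\mu$, and hence weakly upper semicontinuous. By
Theorem~\ref{thm:fan} there is a path $\mu^*$ with $v=\inf_s\max_GF(\mu^*,G,s)$. Next,
$F(\mu^*,G,s)$ is affine and continuous in $G$ and convex in $s$. A second application
of Theorem~\ref{thm:fan} gives a selection $G^*$ with
\begin{equation}\label{eq:worst}
v=\inf_sF(\mu^*,G^*,s).
\end{equation}
By approximation in $W^{1,1}$, this infimum is unchanged if Lipschitz paths vanishing
at $0$ and $T$ are allowed.

It remains to treat a single linear system. For $\varepsilon>0$ let
$A=G^*+\varepsilon\one\one'$. Then $W=\Phi_A(T,0)$ has positive entries. Let $q(0)>0$
be a Perron vector of $W'W$, and solve
\[
\dot q=Aq,\qquad \dot p=-A'p,\qquad p(T)=q(T).
\]
Both solutions are positive on $[0,T]$, and $p(0)=\|W\|^2q(0)$. So the Lipschitz path
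\[
s(t)=\tfrac12\log\big(p(t)/q(t)\big)-(1-t/T)\log\|W\|\,\one
\]
vanishes at both ends. By \eqref{eq:amgm}, for every $\mu\in\Sigma$ and almost every
$t$,
\[
\mu'\dot s+H_{G^*}(\mu,s)\le\mu'\dot s+H_A(\mu,s)\le T^{-1}\log\|W\|.
\]
Hence $v\le\log\|W\|$ by \eqref{eq:worst}. Letting $\varepsilon\to0$ proves
\eqref{eq:exact}.

For \eqref{eq:static}, the same two exchanges in finite dimensions show that the left
side equals $\inf_sH_{G^*}(\mu^*,s)$ for some $\mu^*\in\Sigma$ and $G^*\in\G$. Apply
\eqref{eq:amgm} to $A=G^*+\varepsilon\one\one'$ and its left and right Perron vectors.
This bounds the infimum by $\alpha(A)$, which tends to $\alpha(G^*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The node states vary independently. So the function $H$ of the network is the sum of
$H_{K(t)}$ and the functions $H$ of the nodes, and the network is energy-concave.

By \eqref{eq:contr}, every selection satisfies
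$\|\Phi_G(t+T,t)\|\le\sqrt{c_2/c_1}\,e^{-\lambda T}$. Fix $T$ so that this bound is
less than $e^{-\lambda_0T}$. On each interval $[kT,(k+1)T]$, formula \eqref{eq:exact}
provides a path $s$, vanishing at both ends, for which the mean $\bar\Lambda$ of
$\Lambda_s$ is at most $-\lambda_0$. Replace $s(t)$ by
\[
s(t)+\one\int_{kT}^t\big(\bar\Lambda-\Lambda_s(\tau)\big)d\tau.
\]
The new path still vanishes at both ends, and it has
$\Lambda_s\equiv\bar\Lambda\le-\lambda_0$. Taking $\mu$ to be a coordinate vector in
\eqref{eq:Lambda} gives $\dot s_i\le L$, and the end conditions then give
$|s_i|\le LT$. Joining these paths yields a uniformly bounded metric
$\diag(e^{2s(t)})$ with rate $\lambda_0$.

If the network is autonomous, then $\alpha(G)\le-\lambda$ for all $G\in\G$, and
\eqref{eq:static} gives a constant $s$.
\end{proof}

\begin{rem}
The hypothesis on $M(t)$ was used only to obtain uniform exponential stability of the
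inclusion $\dot\delta\in\G(t)\delta$. For a constant energy-concave family it suffices
that every matrix in $\G$ be Hurwitz. Thus the implication that \citet{GSM} disproved
for general sets of Metzler matrices holds for all energy-concave ones.
\end{rem}

\subsection{Necessity}

We place the node in a feedback loop that is close to instability. The loop contains
one slow node, which allows a non-separable metric to prove contraction. A separable
metric gains nothing from this slow node, and its weights are nearly determined by the
Perron vectors. Long chains of scalar nodes then ensure that the coupling adds too
little concavity to compensate for $g$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $g$ have dimension $m$ and Jacobian set $\G$.

\emph{Step 1: an operating point.} We find $p,q>0$, $G^*\in\G$ and $\beta>0$ such that
\begin{equation}\label{eq:curv}
|Eq|^2+|E'p|^2\le-\beta\,p'Eq\qquad\text{for all }E\in\G-G^*,
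\end{equation}
and such that, for some $\hat G\in\G$ and some $y>0$,
\begin{equation}\label{eq:viol}
\sum_{i,j}p_i\hat G_{ij}q_j\sqrt{y_iy_j}>\sum_{i,j}p_iG^*_{ij}q_j\frac{y_i+y_j}2.
\end{equation}

The function $h(p,q)+L(|p|^2+|q|^2)$ is convex on $\R^{2m}$. By Alexandrov's theorem,
at almost every $(p,q)$ the function $h$ is differentiable and there is $c>0$ with
\[
h\big((p,q)+w\big)\le h(p,q)+\nabla h(p,q)'w+c|w|^2\qquad(|w|\le1).
\]
At such a point let $G^*$ attain $h(p,q)$. Then $\nabla h=(G^*q,(G^*)'p)$. Bounding
the left side from below by the bilinear form of $G^*+E$ gives
\[
p'Eq+w'\zeta\le(c+L)|w|^2,\qquad \zeta=(Eq,E'p).
\]
The vectors $\zeta$ are bounded, so we may take $w=\tau\zeta$ with a small fixed
$\tau>0$. This proves \eqref{eq:curv} with $\beta=2/\tau$.

Suppose that \eqref{eq:viol} fails at every such positive point, for all $\hat G$ and
$y$. By density of these points and compactness of $\G$, every pair $p,q>0$ then has a
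maximizer $G^*$ with
\[
h(p\sqrt y,q\sqrt y)\le\sum_{i,j}p_iG^*_{ij}q_j\frac{y_i+y_j}2\qquad(y>0),
\]
and equality holds at $y=\one$. Take $p=e^s\sqrt\mu$ and $q=e^{-s}\sqrt\mu$, so that
the left side is $H(\mu y,s)$. We see that $H(\cdot,s)$ has a touching linear majorant
at every $\mu>0$. It is therefore concave, contrary to hypothesis. So
\eqref{eq:curv} and \eqref{eq:viol} hold together at some point.

A positive rescaling of the coordinates of $g$ preserves both the class of networks
and separability. We may thus assume $q=\one$, after changing $\beta$. Put
$D=\diag(p)$, $B_0=\diag(G^*\one)$, $C_0=\diag((G^*)'p)$ and $z=\sqrt y$. Then
\eqref{eq:viol} reads
\begin{equation}\label{eq:viol2}
z'D\hat Gz>\tfrac12z'(DB_0+C_0)z.
\end{equation}

\emph{Step 2: the network.} Let $R\ge L+1+\beta/2$ be so large that the diagonal
matrices $B=RI-B_0$ and $C=RD-C_0$ are positive definite. Put
$\gamma=p'B\one=\one'C\one$. For an integer $J\ge R^2$ and $\varepsilon,\eta>0$,
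consider
\begin{equation}\label{eq:loop}
\begin{aligned}
\dot v^k&=v^{k-1}-v^k, && k=1,\dots,J,\quad v^0=\one u,\\
\dot x&=g(x)-Rx+Bv^J,\\
\dot w^k&=w^{k-1}-w^k, && k=1,\dots,J,\quad w^0=x,\\
\dot u&=\eta\big(\one'Cw^J-(\gamma+\varepsilon)u\big).
\end{aligned}
\end{equation}
The scalar nodes are $u$ and the components of $v^k,w^k\in\R^m$. The coupling is
Metzler. The Jacobian set consists of the matrices $A_G$ obtained by replacing $g(x)$
with $Gx$, for $G\in\G$. From now on $x,v^k,w^k,u$ denote the variables of these
linear systems. We will choose $R$, $J$, $\varepsilon$, $\eta$ in that order.

Write $E=G-G^*$. Using $\one'C=p'(RI-G^*)$ and telescoping the two chains, we find that
\begin{equation}\label{eq:psi}
\psi=u+\eta\Big(p'B\sum_{k=1}^Jv^k+p'x+\one'C\sum_{k=1}^Jw^k\Big)
\quad\text{satisfies}\quad
\dot\psi=\eta(p'Ex-\varepsilon u).
\end{equation}

\emph{Step 3: for all such $R,J,\varepsilon$, there is a constant contraction metric if
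$\eta$ is small.} Let $\nu^k=v^k-\one u$, $\xi=x-\one u$ and $\omega^k=w^k-\one u$, and
collect these, for $1\le k\le J$, in $e=(\nu,\xi,\omega)$. Since $\dot u$ is $\eta$
times a fixed linear form, up to terms of order $\eta$ we have
\[
\dot\nu^k=\nu^{k-1}-\nu^k,\qquad
\dot\xi=(G-RI)\xi+B\nu^J+E\one u,\qquad
\dot\omega^k=\omega^{k-1}-\omega^k,
\]
with $\nu^0=0$ and $\omega^0=\xi$. There is $\kappa>0$, depending on $J$, with
\[
\sum_k(\nu^k)'(\nu^{k-1}-\nu^k)
=-\tfrac12|\nu^J|^2-\tfrac12\sum_k|\nu^k-\nu^{k-1}|^2\le-\kappa|\nu|^2.
\]
The corresponding sum for $\omega$ is at most $\xi'\omega^1-\kappa|\omega|^2$. Choose
$a>\|B\|^2/\kappa$ and $0<b<\kappa$, and define the positive definite form
\[
V=\eta^{-1}\psi^2+a|\nu|^2+|\xi|^2+b|\omega|^2.
\]
We have $\xi'B\nu^J\le\frac14|\xi|^2+\|B\|^2|\nu|^2$ and
$b\,\xi'\omega^1\le\frac14|\xi|^2+b^2|\omega|^2$. Together with \eqref{eq:psi}, these give
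\[
\tfrac12\dot V\le-\varepsilon u^2-c_0|e|^2
+\Big[u^2p'E\one+u\,\xi'(E\one+E'p)-(R-L-1)|\xi|^2\Big]
+O(\eta)\big(u^2+|e|^2\big),
\]
where $c_0>0$ and the implied constant are independent of $\eta$ and $G$. By
\eqref{eq:curv}, $|E\one+E'p|^2\le-2\beta p'E\one$, and so
\[
u\,\xi'(E\one+E'p)\le-u^2p'E\one+\tfrac\beta2|\xi|^2.
\]
The square bracket is therefore non-positive. For small $\eta$, the form $\dot V$ is
negative definite uniformly in $G$, and $V$ is a contraction metric.

\emph{Step 4: for large $R$ and small $\varepsilon$, there is no sum-separable
contraction metric for any $\eta$.} If there is one, then Lemma~\ref{lem:rigid} gives a
constant block-diagonal $M\succ0$ with
\begin{equation}\label{eq:lmi}
A_G'M+MA_G\preceq0\qquad(G\in\G).
\end{equation}
The factor $\eta$ can be absorbed into the weight of $u$, so we may set $\eta=1$ in
\eqref{eq:lmi}. Fix $R$ and $J$, and suppose that \eqref{eq:lmi} is solvable for a
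sequence $\varepsilon\to0$. Normalizing the trace and passing to a limit gives a
non-zero block-diagonal $M\succeq0$ that satisfies \eqref{eq:lmi} at $\varepsilon=0$.
Let $P$ be its block at the node $g$.

At $\varepsilon=0$, the matrix $A^*=A_{G^*}$ is irreducible and Metzler, and
$A^*\one=0$. By \eqref{eq:psi} and the Perron--Frobenius theorem, its left kernel is
spanned by the vector $\pi$ with blocks $Bp$ at each $v^k$, $p$ at $x$, $C\one$ at each
$w^k$, and $1$ at $u$. The semidefinite form \eqref{eq:lmi} for $G^*$ vanishes at
$\one$. Hence $(A^*)'M\one=0$, so $M\one=\tau\pi$ with $\tau\ge0$.

If $\tau=0$, then all scalar weights vanish, and \eqref{eq:lmi} says that
$x'P((G-RI)x+Bv^J)\le0$ for all $x$ and $v^J$. This forces $P=0$, which contradicts
$M\ne0$. We may therefore take $\tau=1$. The weights are then $DB$ at each $v^k$ and
$C$ at each $w^k$.

Evaluate \eqref{eq:lmi} for $G=\hat G$ at
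\[
u=0,\qquad x=z,\qquad v^k=\frac kJv,\qquad w^k=\Big(1-\frac kJ\Big)z,
\qquad\text{where } v=D^{-1}Pz.
\]
In $\delta'MA_{\hat G}\delta$, the two chains contribute $-\frac{J+1}{2J}v'DBv$ and
$\frac{J-1}{2J}z'Cz$. The node contributes $v'D(\hat G-RI)z+v'DBv$. Adding these and
substituting for $B$ and $C$ gives
\begin{equation}\label{eq:final}
\frac R2(v-z)'D(v-z)+v'D\hat Gz-\frac12v'DB_0v-\frac12z'C_0z
\le\frac{v'DBv+z'Cz}{2J}.
\end{equation}
Since $J\ge R^2$, the right side is $O\big((1+|v|^2)/R\big)$. Suppose that
\eqref{eq:final} had solutions $v$ along a sequence $R\to\infty$. Then
$|v-z|^2=O\big((1+|v|^2)/R\big)$, so $v\to z$. Dropping the first term and passing to
the limit would contradict \eqref{eq:viol2}.

So for large $R$ and any $J\ge R^2$, inequality \eqref{eq:final} has no solution. It
follows that \eqref{eq:lmi} has no block-diagonal solution $M\succ0$ once $\varepsilon$
is small. Choosing $\eta$ as in Step 3 completes the proof.
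\end{proof}

\section{Additional Results}

We now test the condition on several classes of nodes, and then consider other norms
and control design. All families and networks in this section are autonomous unless
stated otherwise.

\subsection{Largest Jacobians and Norm Bounds}

Sums of energy-concave sets are energy-concave, since their functions $H$ add. The
following classes can therefore be combined freely.

\begin{prop}\label{prop:classes}
A compact convex set $\G$ of Metzler matrices is energy-concave in each of these cases:
\begin{enumerate}
\item[(a)] $\G$ has an entrywise largest element;
\item[(b)] $h(p,q)=|Up|_b\,|Wq|_a$ for all $p,q\ge0$, where $U$ and $W$ are non-negative
matrices and $a,b\in[1,2]$;
\item[(c)] the diagonal of $G$ is fixed, and the pairs $(G_{ij},G_{ji})$, $i<j$, range
independently over compact convex sets.
\end{enumerate}
\end{prop}

\begin{proof}
In case (a), $H=H_G$ for the largest element $G$. In case (b), the square of each entry
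of $W(e^{-s}\sqrt\mu)$ is concave in $\mu$. The function
$t\mapsto(\sum_kt_k^{a/2})^{2/a}$ is concave and increasing, so
$|W(e^{-s}\sqrt\mu)|_a^2$ is concave. The same holds for the other factor, and $H$ is
the geometric mean of these two concave functions. In case (c),
\begin{equation}\label{eq:edge}
H(\mu,s)=\sum_iG_{ii}\mu_i+\sum_{i<j}\sqrt{\mu_i\mu_j}\,
\max_{G\in\G}\big(G_{ij}e^{s_i-s_j}+G_{ji}e^{s_j-s_i}\big),
\end{equation}
which is concave.
\end{proof}

\begin{rem}
A diagonal metric obtained for $\G$ also works for any matrix $A$ satisfying
$\delta'DA\delta\le h(Dz,z)$ for all $\delta$ and all positive diagonal $D$, where
$z_i=|\delta_i|$. This allows slopes that are unbounded below, and perturbations of
either sign. The main theorem of \citet{MS} is then the case in which $\G(t)$ is a
single bounded matrix, the coupling plus the diagonal of largest slopes. Their
S-procedure theorem adds to a constant such matrix the set
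$\{\Delta W:\Delta\ge0,\ \|\Delta\|\le1\}$, which is case (b) with $U=I$ and $a=b=2$.
\end{rem}

The exponent $2$ in case (b) is sharp. Consider the node
\[
g(x)=c\,\Big(1+\sum_{j=1}^m\max(x_j,0)^a\Big)^{1/a},\qquad m\ge2,\quad a>1,
\]
where $c\ge0$ is a vector with $c_1>0$. It has no largest Jacobian, and
$h(p,q)=(c'p)|q|_a$ for $p,q\ge0$. It is energy-concave for $a\le2$. Conversely,
energy-concavity makes $t\mapsto h(Dz,z)$ concave for $z=(1,\sqrt t,0,\dots,0)$ and
every positive diagonal $D$. Letting $D\to\diag(1,0,\dots,0)$ shows that
$(1+t^{a/2})^{1/a}$ must be concave. For $a>2$ this fails, because the function is
increasing with zero slope at $0$. So this node guarantees separable metrics, in the
sense of Problem~\ref{prob}, exactly when $a\le2$.

\subsection{Polytopes of Jacobians}

Case (c) includes links that can act in either direction but not in both at once. It
turns out to account for all polytopic examples.

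\begin{prop}
A polytope $\G$ of Metzler matrices is energy-concave if and only if it has the same
function $H$ as a set of type (c). A segment whose direction is a non-zero matrix $bc'$
is energy-concave if and only if $bc'\ge0$ or $bc'\le0$.
\end{prop}

\begin{proof}
Both ``if'' statements follow from Proposition~\ref{prop:classes}. For the converses,
note that a concave function touched from below by a smooth function at an interior
point is differentiable there. So if $\G$ is energy-concave, all the $H_G$ that attain
$H$ at a point $\mu>0$ have the same gradient in $\mu$ at that point.

Let $\G$ be an energy-concave polytope and fix $s$. With $z=\sqrt\mu$, write
$H=\max_kz'S_kz$, where the symmetric matrices $S_k$ come from a minimal set of
vertices. By minimality, $S_k-S_l$ is indefinite for $k\ne l$, so its kernel has
codimension at least two. By the gradient property, a tie for the maximum between $k$
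and $l$ in the open orthant can occur only in this kernel. The open orthant with these
kernels removed is connected and dense, and the maximizing index is locally constant on
it. Hence $H(\cdot,s)=H_{G(s)}(\cdot,s)$ for a single vertex $G(s)$.

Taking $\mu$ to be a coordinate vector shows that $G(s)$ lies in the face $\G_0$ on which
all diagonal entries are maximal. Taking $\mu$ supported on $\{i,j\}$ shows that $G(s)$
maximizes $G_{ij}e^{s_i-s_j}+G_{ji}e^{s_j-s_i}$ over $\G_0$. Thus $H$ has the form
\eqref{eq:edge}, with the pairs ranging over the projections of $\G_0$.

For the segment, suppose that $c$ has entries of both signs. Choose $p,q>0$ with $c'q=0$
and $b'p\ne0$. In the variables of \eqref{eq:amgm}, the functions $H_G$ of the two
endpoints differ by a non-zero multiple of $\big(b'(p\sqrt y)\big)\big(c'(q\sqrt y)\big)$.
This vanishes at $y=\one$ with non-zero gradient, so the segment is not energy-concave.
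The case in which $b$ has entries of both signs is symmetric.
\end{proof}

In particular, take an otherwise linear node with one nonlinear transfer between two
compartments, as in Proposition~\ref{prop:ex}. Then $b$ has entries of both signs, so the
node is not energy-concave, however weak the nonlinearity is.

\subsection{Max-Separable Metrics and Other Exponents}

Fix $r\in[1,\infty]$ and put $\theta=1/r$. For Metzler $G$, the matrix measure in the
weighted norm $|e^s\delta|_r$ is $\max_{\mu\in\Sigma}H^r_G(\mu,s)$, where
\[
H^r_G(\mu,s)=\sum_{i,j}G_{ij}\,\mu_i^{1-\theta}\mu_j^{\theta}\,e^{s_i-s_j},\qquad 0^0=1.
\]
For $1<r<\infty$ this follows by differentiating the norm. For $r=1$ and $r=\infty$ it is
the usual formula by column and row sums. Contraction in this norm means that the measure
is uniformly negative on the Jacobian set. Call a node \emph{$r$-concave} if
$\max_{G\in\G}H_G^r(\cdot,s)$ is concave for every $s$.

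\begin{thm}\label{thm:r}
Consider autonomous monotone nodes with bounded Jacobians, and autonomous networks. If a
network of $r$-concave nodes is contracting at rate $\lambda$ in a constant metric, then
for each $\lambda_0\in(0,\lambda)$ it is contracting at rate $\lambda_0$ in some norm
$|e^s\delta|_r$ with $s$ constant. If $g$ is not $r$-concave, then some network of $g$
and linear scalar nodes is contracting in a constant metric but in no such norm.
\end{thm}

\begin{proof}
If $e^s=p^\theta q^{\theta-1}$ and $\mu=pqy$, then \eqref{eq:amgm} is replaced by
\[
H^r_G(\mu,s)=\sum_{i,j}p_iG_{ij}q_j\,y_i^{1-\theta}y_j^\theta
\le\sum_{i,j}p_iG_{ij}q_j\big((1-\theta)y_i+\theta y_j\big).
\]
Each $H^r_G$ is concave in $\mu$ and convex in $s$. So the network is $r$-concave, and the
proof of \eqref{eq:static} applies with $H^r$ in place of $H$. This gives the first claim.

For the second claim, Step 1 in the proof of Theorem~\ref{thm:main}(ii) yields
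\eqref{eq:curv}, together with \eqref{eq:viol} for the weighted means above. Normalize
$q=\one$ and form the network \eqref{eq:loop}, with $R$ fixed as in Step 2. Step 3 is
unchanged, so only Step 4 has to be replaced.

A Metzler matrix $A$ has non-positive measure exactly when
$\sum_ie^{rs_i}\delta_i^{r-1}(A\delta)_i\le0$ for all $\delta>0$ if $r<\infty$, and when
$Ae^{-s}\le0$ if $r=\infty$. So the existence of such an $s$ for all the $A_G$ does not
depend on $\eta$, and we set $\eta=1$. Suppose that such an $s$ exists for a sequence
$\varepsilon\to0$. The inequality $H^r_{A_{G^*}}(\one,s)\le0$ bounds $s_i-s_j$ from above
on every link. By irreducibility, $s$ is bounded modulo $\one$. Passing to a limit gives
an $s$ with $H^r_{A_G}(\cdot,s)\le0$ for all $G\in\G$ at $\varepsilon=0$.

The matrix $(\pi_iA^*_{ij})$ has zero row and column sums. With
$\tilde s=s-\theta\log\pi$, it follows that
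\[
0\ge H^r_{A^*}(\pi,s)=\sum_{i\ne j}\pi_iA^*_{ij}
\big(e^{\tilde s_i-\tilde s_j}-1-(\tilde s_i-\tilde s_j)\big).
\]
Each term is non-negative, so $\tilde s$ is a multiple of $\one$. Consequently, for every
vector $Y>0$,
\[
0\ge H^r_{A_{\hat G}}(\pi Y,s)=\sum_{i,j}\pi_i\Big[(A_{\hat G})_{ij}Y_i^{1-\theta}Y_j^\theta
-A^*_{ij}\big((1-\theta)Y_i+\theta Y_j\big)\Big].
\]
Take $Y=y$ at the node $g$ and $Y=1$ at $u$, and interpolate linearly along both chains.
The terms with both indices in $g$ sum to the positive difference in the weighted form of
\eqref{eq:viol}, which does not depend on $J$. There are $O(J)$ other non-zero terms. Each
is a bounded multiple of the difference between the weighted geometric and arithmetic
means of two numbers that lie in a fixed compact subset of $(0,\infty)$ and are $O(1/J)$
apart. Each is therefore $O(J^{-2})$. For large $J$ the sum is positive, a contradiction.
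\end{proof}

Stable positive linear systems have separable certificates of $\ell^1$, $\ell^2$ and
$\ell^\infty$ type all at once. We can now say which nodes preserve all three.

\begin{cor}
An autonomous monotone node with bounded Jacobian is $r$-concave for $r=1$, $2$ and
$\infty$ if and only if its Jacobian set has a largest element.
\end{cor}

\begin{proof}
A largest element gives $r$-concavity for every $r$. Conversely, $\infty$-concavity says
that $h(p,q)$ is concave in $p\ge0$. It is always convex in $p$, so it is linear there.
Likewise $1$-concavity makes it linear in $q\ge0$. Then
$h(\one,\one)=\sum_{i,j}\max_{G\in\G}G_{ij}$, and a matrix attaining $h(\one,\one)$ is a
largest element.
\end{proof}

Sets whose rows vary independently are $\infty$-concave, and sets whose columns do are
$1$-concave. For these sets, the first half of Theorem~\ref{thm:r} is the continuous-time
form of a result of \citet{BN}.

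\subsection{Distributed Control Design}

Consider $\dot x=g(x)+Kx+Bu$, where $g$ now stacks autonomous energy-concave nodes. Call a
gain $F$ \emph{admissible} if it has a prescribed pattern of zeros and $K+BF$ is Metzler.
The change of variables of \citet{TL} is then lossless for this class of nonlinear plants.

\begin{cor}
Some admissible feedback $u=Fx$ makes the closed loop contracting in a constant metric if
and only if there are a diagonal $W\succ0$ and a matrix $Y$ with the prescribed zeros such
that $KW+BY$ is Metzler and
\[
Z(x)+Z(x)'\preceq-I\quad\text{for all }x,\qquad
Z(x)=\Big(\frac{\partial g}{\partial x}(x)+K\Big)W+BY.
\]
\end{cor}

\begin{proof}
Given $F$, Theorem~\ref{thm:main}(i) provides a constant diagonal metric $M$. Take $W$ to
be a large multiple of $M^{-1}$ and $Y=FW$. Conversely, take $F=YW^{-1}$ and $M=W^{-1}$.
Multiplication by a positive diagonal matrix preserves zeros and signs.
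\end{proof}

\section{Conclusions}

Among autonomous monotone nodes with bounded Jacobians, the energy-concave nodes form the
largest class to which the theorem of Manchester and Slotine extends. Within this class a
fully diagonal metric is available at essentially the same rate. Outside it, some
cooperative linear network defeats every sum-separable metric, even one with full
state-dependent blocks.

The condition is exact as a guarantee over all couplings, and a particular network may well
have a separable metric without it. The broader problem posed by \citet{MS}, in which the
given metric may itself depend on the state, is not settled here.

\end{document}
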